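# Open-Loop Detection of Large PSK Constellations of Coherent States: A Heterodyne Barrier and the Exact Gain from Single-Mode Squeezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lo and Bloch gave a variational formula for the error exponent of open-loop receivers that slice, displace and count a phase-shift keying (PSK) coherent state. We determine how far such receivers can go for $M$ equiprobable, equally spaced phases. If $M\ge4$ and the signal-to-dark-count ratio is at most $1/(2\sin^2(\pi/M))$, no displacement policy exceeds the exponent of heterodyne detection, and the order $M^2$ of this threshold is sharp. Even without dark counts, the relative advantage vanishes as $M\to\infty$. We then place a single-mode squeezer in each slice, still without feedback, and find the limit of the optimal exponent, relative to heterodyne detection, as $M\to\infty$. Its largest value is $1+2/(3\sqrt3)\approx1.385$. Without dark counts, this value needs only the Kennedy displacement amplitude and about $2.86$ dB of squeezing. If displacement and squeezing are unconstrained, the heterodyne exponent is exceeded for every $M\ge3$ and every dark count level.

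## I. Introduction

A receiver for coherent states is usually judged against two benchmarks, heterodyne detection and the Helstrom limit [2]. For $M$-ary PSK, their error exponents per signal photon are $\sin^2(\pi/M)$ and $4\sin^2(\pi/M)$ [5]. Without dark counts, displacement and photon counting attain the Helstrom exponent. For two states, Kennedy's fixed displacement suffices [3]. For more states, the receivers of Bondurant [4] and of Nair, Guha and Tan [5] use feedback.

Feedback limits the symbol rate, so receivers without it have also been studied. Izumi et al. [6] showed that fixed displacements can outperform heterodyne detection for $M=3,4$. Sidhu et al. [7] optimized a static receiver for weak signals and found an advantage for $M=3,4$ but not for $M=5,6$. Squeezing before detection was proposed for two states by Takeoka and Sasaki [8]. Izumi et al. [9] applied it to $M=4$ with on-off detectors and reported a very small improvement at low photon numbers. Displaced counting has also been studied for local phase estimation [10], and adaptive schemes surpass heterodyne detection for a completely unknown phase [11], [12].

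Lo and Bloch [1] cast the problem as controlled sensing [13]. They characterized the optimal open-loop exponent under dark counts and under peak and average constraints on the displacement. They analyzed the resulting optimization for two states. This leaves open whether their receivers are useful for large constellations, and what would improve them short of feedback.

We answer both questions at the level of exponents, for equally spaced phases. The main contributions are:

1. A converse for every $M\ge4$: below an explicit signal-to-noise ratio (SNR) of order $M^2$, no open-loop policy of [1] beats heterodyne detection. A construction shows that this order is sharp.
2. The exact large-$M$ exponent when each slice may also be squeezed, for all values of the constraints. The best ratio to heterodyne detection is $1$ without squeezing and $1+2/(3\sqrt3)$ with it.
3. A squeezed open-loop receiver that beats heterodyne detection for every $M\ge3$ and every SNR, given enough displacement and squeezing.

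The squeezed architecture is that of [9], with number-resolving detectors and any number of ports. The exponents and the converses are what is new.

Section II fixes notation, Section III describes the model, and Section IV states the results. The proofs are in Appendices A–D.

## II. Notations

Logarithms are natural unless a base is shown. The mean of a $2\pi$-periodic function $f$ is $\langle f\rangle$. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line. The Chernoff $s$-divergence between Poisson distributions with rates $\Lambda$ and $\Lambda'$ is
$$\mathsf C_s(\Lambda,\Lambda')\triangleq s\Lambda+(1-s)\Lambda'-\Lambda^s\Lambda'^{\,1-s}.$$
For $M\ge3$, we write $h\triangleq\pi/M$, $z_m\triangleq e^{2ihm}$ and $d\triangleq2\sin h$. Thus $d$ is the distance between adjacent constellation points, and the heterodyne exponent is
$$\beta_{\rm het}\triangleq\sin^2h=d^2/4.$$
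For $E,\rho\ge0$, let
$$\gamma_\rho(E)\triangleq\tfrac12\Big(1+E+\rho-\sqrt{(E+\rho-1)^2+4\rho}\Big),\qquad \gamma_\rho(\infty)\triangleq1.$$
This function is concave and nondecreasing in $E$. It is below $1$ when $\rho>0$ and $E<\infty$.

## III. Problem setting

The transmitter sends $|\alpha z_m\rangle$, with $m$ uniform on $\{0,\dots,M-1\}$. As in [1], the mean dark count over the pulse is $\alpha^2r$, where $r\triangleq1/R_{\rm SN}$ and $R_{\rm SN}$ is the SNR. We also allow $r=0$.

A *control* is a triple $u=(v,\lambda,\psi)$ with $v\in\mathbb C$, $\lambda\ge1$ and $\psi\in\mathbb R$. An *open-loop policy* is a distribution $Q$ that puts weights $w_j$ on finitely many controls $u_j$ and does not depend on $\alpha$. The $j$th slice is a single mode in the state $|\alpha\sqrt{w_j}\,z_m\rangle$, and it is processed in three steps.

1. It is displaced by $\alpha\sqrt{w_j}\,v_j$.
2. A squeezer multiplies the quadrature along $e^{i\psi_j}$ by $\sqrt{\lambda_j}$ and divides the orthogonal quadrature by $\sqrt{\lambda_j}$. This is $10\log_{10}\lambda_j$ dB of squeezing.
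3. Its photons are counted, and an independent Poisson dark count of mean $\alpha^2w_jr$ is added.

Up to a final phase rotation, which does not affect the count, the first two steps have the form of a general single-mode Gaussian unitary. Different slices are not coupled.

A policy is admissible if
$$|v_j|\le R_{\rm CA},\qquad \sum_jw_j|v_j|^2\le R_{\rm CE},\qquad\lambda_j\le R_{\rm SQ},$$
where $R_{\rm CA},R_{\rm CE}\in(0,\infty]$ and $R_{\rm SQ}\in[1,\infty]$. Let $P_{\rm e}$ be the error probability of the maximum likelihood decision. We define
$$\beta(Q)\triangleq\liminf_{\alpha\to\infty}-\frac{\log P_{\rm e}}{\alpha^2},\qquad\beta_{\rm SQ}\triangleq\sup_{Q\text{ admissible}}\beta(Q).$$
Limits in $M$ are always taken after this limit in $\alpha$.

For $r>0$ and no squeezing, [1, Theorem IV.1] gives the optimal open-loop exponent as
$$\beta_{\rm OL}=\sup_Q\ \min_{\ell<m}\ \max_{s\in[0,1]}\ \mathbb E_{V\sim Q}\,\mathsf C_s\big(|z_\ell+V|^2+r,\ |z_m+V|^2+r\big).\tag{1}$$
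Here $Q$ ranges over distributions with $|V|\le R_{\rm CA}$ and $\mathbb E|V|^2\le R_{\rm CE}$. This equals $\beta_{\rm SQ}$ at $R_{\rm SQ}=1$. Indeed, for finitely supported $Q$ the min–max equals $\beta(Q)$ by Chernoff's theorem, and any $Q$ can be approximated by rounding $V$ inward to a polar grid.

## IV. Main results

### A. Theoretical results

The first result locates the SNR at which displacement alone becomes useful.

**Theorem 1.** *Let $r>0$.*

*(a) If $M\ge4$ and $R_{\rm SN}\le1/(2\sin^2(\pi/M))$, then $\beta_{\rm OL}\le\beta_{\rm het}$ for all $R_{\rm CA}$ and $R_{\rm CE}$. Equality is approached as $R_{\rm CA},R_{\rm CE}\to\infty$.*

*(b) There is an absolute constant $c>0$ such that, for any $R_{\rm CA},R_{\rm CE}>1$ and all sufficiently large $M$, the condition $R_{\rm SN}\ge M^2/c$ implies $\beta_{\rm OL}\ge(1+c/M)\beta_{\rm het}$.*

*Proof.* See Appendix A.

For a control $u$ and $z\in\mathbb C$, define real coordinates by $X_1(z)+iX_2(z)\triangleq e^{-i\psi}(z+v)$. With $X_1,X_2$ evaluated at $e^{i\theta}$, let
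$$F_u(\theta)\triangleq\frac{2\big(\lambda X_1\sin(\theta-\psi)-\lambda^{-1}X_2\cos(\theta-\psi)\big)^2}{\lambda^2X_1^2+\lambda^{-2}X_2^2+r}\in[0,2],\tag{2}$$
where $0/0\triangleq0$. Let
$$G(u)\triangleq\langle F_u\rangle,\qquad\Gamma\triangleq\sup_{Q\text{ admissible}}\mathbb E_QG.$$

Intuitively, a bright photon count measures the quadrature normal to the level curve of the mean count. The function $F_u$ is the resulting phase sensitivity, relative to heterodyne detection. The level curves are circles without squeezing and ellipses with it.

**Theorem 2.** *For all $r\ge0$ and all $R_{\rm CA},R_{\rm CE},R_{\rm SQ}$,*
$$\lim_{M\to\infty}\beta_{\rm SQ}/\beta_{\rm het}=\Gamma.$$
*Moreover, $\beta_{\rm SQ}\le(\Gamma+C/\sqrt M)\,\beta_{\rm het}$ for every $M\ge3$, where $C$ does not depend on any parameter.*

*Proof.* See Appendix B.

Because $C$ is absolute, letting the SNR, the displacement or the squeezing grow with $M$ does not circumvent the following upper bounds.

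**Theorem 3.** *Let $b(\lambda)\triangleq(\lambda^2-1)/(\lambda^2+1)$, with $b(\infty)\triangleq1$, and let $b_*\triangleq\min\{b(R_{\rm SQ}),1/\sqrt3\}$.*

*(a) If $R_{\rm SQ}=1$, then $\Gamma=\gamma_r(\min\{R_{\rm CE},R_{\rm CA}^2\})\le1$.*

*(b) In all cases,*
$$\Gamma\le1+b_*-b_*^3\le1+\frac2{3\sqrt3}.$$
*If $R_{\rm CA},R_{\rm CE}\ge1$, then also $\Gamma\ge1+b_*-b_*^3-2\sqrt r$.*

*(c) If $r=0$, $R_{\rm CA}\ge1$ and $R_{\rm SQ}=\infty$, then $\Gamma=1+\frac2{3\sqrt3}\min\{R_{\rm CE},1\}$.*

*(d) If $R_{\rm CA}=R_{\rm CE}=R_{\rm SQ}=\infty$, then $\Gamma\ge5/4$ for every $r\ge0$.*

*Proof.* See Appendix C.

The policy behind (b) nulls one point of the signal circle and stretches the quadrature along the diameter through that point. The nulled point moves around the circle from slice to slice.

Squeezing also helps at each fixed constellation size.

**Proposition 4.** *For every $M\ge3$ and $r\ge0$, some open-loop policy $Q$ with finite displacements and finite squeezing has $\beta(Q)>\beta_{\rm het}$. Under the hypotheses of Theorem 1(a), it therefore has a larger exponent than every open-loop policy of [1].*

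*Proof.* See Appendix D.

### B. Numerical values

The table evaluates Theorem 3 at $R_{\rm CA}=R_{\rm CE}=1$. The two finite SNRs are those simulated in [1].

| Squeezing allowed | $R_{\rm SN}$ | $\Gamma$ |
|---|---|---|
| none | $10^2$ | $0.905$ |
| none | $10^6$ | $0.999$ |
| 1 dB | $\infty$ | $1.215$ |
| 2 dB | $\infty$ | $1.351$ |
| 2.86 dB or more | $\infty$ | $1.385$ |
| 2.86 dB | $10^6$ | $\ge1.382$ |
| 2.86 dB | $10^2$ | $\ge1.18$ |

At $R_{\rm SN}=10^2$, Theorem 1(a) applies to every $M\ge45$. Our results do not give the exact value of $\beta_{\rm SQ}$ at fixed $M$ when $R_{\rm SQ}>1$. They also do not cover loss after the squeezer, or operations that couple different slices.

## Appendix A: Proof of Theorem 1

**Claim 1.** *For $\Lambda,\Lambda'>0$ and $s\in[0,1]$,*
$$\mathsf C_s(\Lambda,\Lambda')\le\frac{(\Lambda-\Lambda')^2}{8\sqrt{\Lambda\Lambda'}}.$$

*Proof.* By homogeneity, take $\Lambda=e^x$ and $\Lambda'=e^{-x}$ with $x\ne0$. Put $\sigma=\sinh(x)/x\in[1,\cosh x]$ and $y=(2s-1)x$. Then
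$$\mathsf C_s=\cosh x+\sigma y-e^y\le\cosh x+\sigma\log\sigma-\sigma\le\cosh x-1+\tfrac12(\sigma-1)^2\le\tfrac12\sinh^2x.\qquad\square$$

**Claim 2.** *For $E,\rho>0$, let*
$$W(\varphi)\triangleq\frac{2E\sin^2\varphi}{1+E+\rho-2\sqrt E\cos\varphi}.$$
*Then $\langle W\rangle=\gamma_\rho(E)$. If $M\ge4$ and $\rho\ge\tan^2h$, the mean of $W$ over any $M$ equally spaced angles is at most $1$.*

*Proof.* Let $q\in(0,1)$ solve $q+1/q=(1+E+\rho)/\sqrt E$. Then $\gamma\triangleq q\sqrt E=\gamma_\rho(E)<1$. Multiplying the Fourier series of the Poisson kernel by $1-\cos2\varphi$ gives
$$W(\varphi)=\gamma\Big(1+q\cos\varphi-(1-q^2)\sum_{k\ge2}q^{k-2}\cos k\varphi\Big).$$
This proves the first statement.

The discrete mean keeps only the frequencies divisible by $M$. For some $\zeta$ with $|\zeta|=q^M$, it therefore equals
$$\gamma\Big(1-\frac{1-q^2}{q^2}\,{\rm Re}\frac\zeta{1-\zeta}\Big)\le\gamma+(1-q^2)q^{M-2}.$$
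The equation for $q$ can be rewritten as $\rho=(1-\gamma)(\gamma/q^2-1)$, so $1-\gamma\ge\rho q^2/(1-q^2)$. It thus suffices to show that $(1-q^2)q^{M/2-2}\le\tan h$.

This is clear for $M=4$. For $M\ge5$, the maximum over $q$ is
$$\frac4M\Big(1-\frac4M\Big)^{M/4-1}\le\frac4M\,5^{-1/4}<\frac\pi M<\tan h,$$
because $(1-4/M)^{M/4-1}$ decreases in $M$. $\square$

**Proof of (a).** The displacement $v=0$ gives zero divergence, so fix $v\ne0$. The rates of an adjacent pair are
$$\Lambda,\Lambda'=1+|v|^2+r-2|v|\cos(\varphi\mp h).$$
As the pair varies, $\varphi$ runs through $M$ equally spaced angles.

We have $|\Lambda-\Lambda'|=4|v\sin\varphi|\sin h$. The triangle inequality gives $|\sqrt\Lambda-\sqrt{\Lambda'}|\le d$. Hence
$$\sqrt{\Lambda\Lambda'}\ge\frac{\Lambda+\Lambda'}2-\frac{d^2}2=\cos^2h\,\big(1+E+\rho-2\sqrt E\cos\varphi\big),$$
where $E=|v|^2/\cos^2h$ and $\rho=(r-\sin^2h)/\cos^2h$. The hypothesis $r\ge2\sin^2h$ says that $\rho\ge\tan^2h$.

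By Claim 1, $\max_s\mathsf C_s(\Lambda,\Lambda')\le W(\varphi)\sin^2h$. By Claim 2, the mean of this bound over adjacent pairs is at most $\sin^2h$, for every $v$. In (1), we bound the minimum by the mean over adjacent pairs and move the maximum inside the expectation. This gives $\beta_{\rm OL}\le\beta_{\rm het}$.

For equality in the limit, take $Q$ uniform on $\{R,iR\}$ and $s=1/2$. As $R\to\infty$, the expectation in (1) tends to $|z_\ell-z_m|^2/4\ge\beta_{\rm het}$.

**Proof of (b).** Let $y_j=e^{i\theta_j}$, $j=1,2,3$, be constellation points nearest to the three cube roots of unity. For large $M$, there are weights $w_j=1/3+O(1/M)$ with $\sum_jw_j=1$ and $\sum_jw_jy_j=0$.

Let $\eta\in(0,1)$ be a small absolute constant and assume $r\le\eta^2d^2$. Put weight $w_j$ on $v_j=-(1+\eta d)y_j$. This policy is admissible for large $M$, and for $|z|=1$,
$$|z+v_j|^2+r=(1+\eta d)\big(|z-y_j|^2+\rho\big),\qquad\rho\triangleq\frac{r+\eta^2d^2}{1+\eta d}\le2\eta^2d^2.$$

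For distinct constellation points $z,z'$, set $a_j=|z-y_j|$ and $A_j=a_j^2+\rho$, and define $a_j',A_j'$ in the same way from $z'$. Let $f(s)\triangleq\sum_jw_j\mathsf C_s(A_j,A_j')$. We will show that, uniformly over pairs,
$$\max_sf(s)\ge d^2/4-Cd^4.\tag{3}$$
By homogeneity, (3) gives $\beta_{\rm OL}\ge(1+\eta d)(1-Cd^2)\beta_{\rm het}$. Since $4/M\le d\le2\pi/M$, this proves (b).

*Case 1: $z,z'$ are adjacent and neither is one of the $y_j$.* Let $\varphi$ be the angle of their midpoint. Then
$$|a_j-a_j'|=4\sin(h/2)\,\big|\cos\big((\varphi-\theta_j)/2\big)\big|.$$
Since $\sum_jw_jy_j=0$, it follows that $\frac12\sum_jw_j(a_j-a_j')^2=4\sin^2(h/2)\ge d^2/4$.

Let $\ell\ge d$ be the least of the six distances $a_j,a_j'$, attained for $j=1$, say. The identity $A_jA_j'=(a_ja_j'+\rho)^2+\rho(a_j-a_j')^2$ gives
$$\sqrt{A_jA_j'}\le a_ja_j'+\rho+\frac{\rho d^2}{2\ell^2}.$$
Therefore
$$f(1/2)\ge d^2/4-\eta^2d^4/\ell^2.\tag{4}$$
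This proves (3) when $\ell\ge\ell_0$, where $\ell_0$ is a small absolute constant chosen next.

For $\ell<\ell_0$, we recover the loss in (4) by moving $s$. Put $x_j=\frac12\log(A_j/A_j')$ and $\ell_j=\min\{a_j,a_j'\}$. Then $|x_j|\le d/\ell_j\le1$ and $\ell_j^2\le A_j,A_j'\le6\ell_j^2$. Hence $|f''|\le24d^2$ on $[0,1]$, and
$$f'(1/2)=2\sum_jw_j\sqrt{A_jA_j'}\,(\sinh x_j-x_j)$$
has modulus at most $3d^2$.

For small $\ell_0$ we have $|a_1-a_1'|\ge d/2$, so $|x_1|\ge d/(12\ell)$. The term $j=1$ then has modulus at least $cd^3/\ell$. The other two terms are $O(d^3)$, because $\ell_2$ and $\ell_3$ are bounded below. For $\ell_0$ small enough, we obtain $|f'(1/2)|\ge cd^3/\ell$.

Moving $s$ from $1/2$ by $f'(1/2)/(24d^2)$ thus increases $f$ by at least $cd^4/\ell^2$, with $c$ independent of $\eta$. This exceeds the loss in (4) if $\eta$ is small.

*Case 2: $z,z'$ are adjacent and, say, $z=y_1$.* For $j=2,3$, we have $a_j\to\sqrt3$ and $|a_j-a_j'|/d\to1/2$ as $M\to\infty$. Hence $\mathsf C_s(A_j,A_j')/d^2\to s(1-s)/2$, and
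$$\frac{f(1/4)}{d^2}=\frac13\,\mathsf C_{1/4}\Big(\frac\rho{d^2},1+\frac\rho{d^2}\Big)+\frac1{16}+o(1).$$
Here $\rho/d^2\le2\eta^2$ and $\mathsf C_{1/4}(0,1)=3/4$. The right side therefore exceeds $1/4$ for small $\eta$ and large $M$.

*Case 3: $z,z'$ are not adjacent.* We show that $f(1/2)\ge d^2/4$ for large $M$. If not, there is a convergent sequence of violating pairs with $M\to\infty$.

Suppose that the two limit points differ. Distances to three noncollinear points determine a point, so $f(1/2)$ has a positive limit. This contradicts $d\to0$.

Suppose instead that both points tend to $e^{i\varphi}$. In the limit, $\sum_j\cos^2((\varphi-\theta_j)/2)=3/2$. Dropping the $y_j$ nearest to $e^{i\varphi}$ leaves at least $1/2$ of this sum. The other two terms of $f$ then give
$$f(1/2)\ge\big(\tfrac1{12}-o(1)\big)|z-z'|^2\ge\big(\tfrac13-o(1)\big)d^2,$$
since $|z-z'|\ge2d\cos h$. This is again a contradiction. $\blacksquare$

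## Appendix B: Proof of Theorem 2

We first study one slice, with control $u$ and $n=\alpha^2w$ signal photons. Let $P_z$ be the law of its count $Y$ when $|\alpha z\rangle$ is sent. Set
$$X_3\triangleq\sqrt r,\qquad(\lambda_1,\lambda_2,\lambda_3)\triangleq(\lambda,\lambda^{-1},1),\qquad g(z)\triangleq\big(\lambda_kX_k(z)\big)_{k=1}^3.$$

**Claim 3.** *If $\tau=\tanh(t/2)$ satisfies $|\tau|<1/\lambda$, then*
$$\mathbb E_ze^{tY}=\frac{(1-\tau)\,e^{nK_z(t)}}{\sqrt{(1-\lambda\tau)(1-\tau/\lambda)}},\qquad K_z(t)\triangleq\sum_{k=1}^3\frac{2\lambda_k\tau X_k(z)^2}{1-\lambda_k\tau}.\tag{5}$$
*Moreover, for every integer $y\ge0$,*
$$P_z(y+1)\ge\frac{nX_1(z)^2}{\lambda(y+1)}\,P_z(y).\tag{6}$$

*Proof.* Write the annihilation operator as $\hat a=\hat x_1+i\hat x_2$ in the frame of the squeezer. Under the Wigner distribution of the output, $x_1$ and $x_2$ are independent Gaussians with means $\sqrt{n\lambda_k}X_k$ and variances $\lambda_k/4$. For $t<0$, the Weyl symbol of $e^{t\hat a^\dagger\hat a}$ is $(1-\tau)e^{2\tau(x_1^2+x_2^2)}$ [14].

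Gaussian integration gives the prefactor and the terms $k=1,2$ of (5). Dark counts give the term $k=3$, since $e^t-1=2\tau/(1-\tau)$. The formula extends to $0\le\tau<1/\lambda$, because a power series with nonnegative coefficients converges up to its first positive singularity.

For (6), write $\lambda=e^{2\xi}$ and assume $X_1\ne0$. The output is an eigenvector of $\hat a\cosh\xi-\hat a^\dagger\sinh\xi$ with eigenvalue $\sqrt n(X_1+iX_2)$ [15]. Its number-basis amplitudes $f_y$ therefore satisfy
$$\sqrt{y+1}\,f_{y+1}\cosh\xi=\sqrt n(X_1+iX_2)f_y+\sqrt y\,f_{y-1}\sinh\xi,$$
and in particular $f_0\ne0$. A complex number and its reciprocal have real parts of the same sign. By induction, ${\rm Re}(f_{y+1}/f_y)$ has the sign of $X_1$ and modulus at least $\sqrt n|X_1|/(\sqrt{y+1}\cosh\xi)$.

Since $\cosh^2\xi\le\lambda$, this proves (6) without dark counts. The factor in (6) decreases in $y$, so the inequality survives convolution with the dark count law. $\square$

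Fix distinct $z,z'$ on the unit circle. Put
$$D=|z-z'|,\qquad\delta=\big(X_k(z')-X_k(z)\big)_{k=1}^3,\qquad g=g\big((z+z')/2\big),$$
so that $|\delta|=D$. Substitution in (5) gives
$$B(\tau)\triangleq-\frac{K_z(t)+K_{z'}(-t)}2=\frac{D^2}2-\sum_{k=1}^3\frac{(\delta_k-2\tau g_k)^2}{2(1-\lambda_k^2\tau^2)}.\tag{7}$$
Define
$$B^*\triangleq\sup_{|\tau|<1/\lambda}B(\tau)\ge0,\qquad U\triangleq\limsup_{n\to\infty}-\frac1n\log\sum_y\min\{P_z(y),P_{z'}(y)\}.$$

For any policy, with minima over pairs of constellation points,
$$\min_{z\ne z'}\mathbb E_QB^*\le\beta(Q)\le\min_{z\ne z'}\mathbb E_QU.\tag{8}$$
For the left inequality, use the union and Bhattacharyya bounds. Then apply Cauchy–Schwarz in each slice:
$$\sum_y\sqrt{P_z(y)P_{z'}(y)}\le\big(\mathbb E_ze^{tY}\,\mathbb E_{z'}e^{-tY}\big)^{1/2}.$$
For the right inequality, $MP_{\rm e}$ is at least the overlap $\sum\min\{\cdot,\cdot\}$ of any two joint count laws. That overlap is at least the product of the overlaps of the slices.

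The next estimate is uniform over all controls and all $r$.

**Claim 4.** *Let $e^{i\theta}$ lie on a shortest arc from $z$ to $z'$, and put $e_D(\theta)\triangleq D+\min\{1,D/|X_1(e^{i\theta})|\}$. Then*
$$B^*\ge\frac{D^2}4\big(F_u(\theta)-Ce_D(\theta)\big),\qquad U\le\frac{D^2}4\big(F_u(\theta)+Ce_D(\theta)\big).$$

*Proof.* Let $\varepsilon=D/|X_1(e^{i\theta})|$. By the Helstrom bound [2], the overlap of $P_z$ and $P_{z'}$ is at least
$$1-\sqrt{1-e^{-nD^2}}\ge e^{-nD^2}/2.$$
Thus $U\le D^2$. Together with $B^*\ge0$ and $F_u\in[0,2]$, this settles the case $\varepsilon>1/4$. Assume from now on that $\varepsilon\le1/4$.

*Step 1: geometry.* The points $z$, $z'$ and their midpoint lie within $D$ of $e^{i\theta}$. At each of them, $X_1\ne0$, and $g(\cdot)$ differs from $g(e^{i\theta})$ by at most $\lambda D\le\varepsilon|g(e^{i\theta})|$. In particular,
$$\lambda D/|g|\le4\varepsilon/3\le1/3.$$
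By (2), $F_u(\theta)/2$ is the squared cosine of the angle between $g(e^{i\theta})$ and the tangent to the circle at $e^{i\theta}$. The chord makes an angle $O(D)$ with this tangent. Hence
$$H\triangleq\frac{(g\cdot\delta)^2}{2|g|^2}=\frac{D^2}4\big(F_u(\theta)+O(\varepsilon+D)\big).\tag{9}$$

*Step 2: the value of $B^*$.* The minimum of $|\delta-2\tau g|^2$ over real $\tau$ is $D^2-2H$. It is attained at $\tau_0=g\cdot\delta/(2|g|^2)$, which satisfies $\lambda|\tau_0|\le\varepsilon$. Thus (7) gives
$$H-C\varepsilon^2D^2\le B^*\le H.$$
With (9), this proves the first inequality of the claim.

*Step 3: tilting.* Since $X_1(z)$ and $X_1(z')$ are nonzero, $B(\tau)\to-\infty$ as $\tau\to\pm1/\lambda$. So $B$ has an interior maximizer $\tau_*=\tanh(t_*/2)$. The inequality $B(\tau_*)\ge0$ implies $|\delta-2\tau_*g|\le D$, and hence $\lambda|\tau_*|\le4\varepsilon/3$.

With dots denoting derivatives in $t$, stationarity gives $\dot K_z(t_*)=\dot K_{z'}(-t_*)\triangleq\nu$. Define
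$$I\triangleq t_*\nu-K_z(t_*)=\int_0^{t_*}t\ddot K_z(t)\,dt,\qquad I'\triangleq-t_*\nu-K_{z'}(-t_*)=\int_0^{-t_*}t\ddot K_{z'}(t)\,dt.$$
Then $I+I'=2B^*$. For $|t|\le|t_*|$,
$$\ddot K_z(t)=\sum_kg_k(z)^2\,\frac{(1-\tau^2)(1-\tau/\lambda_k)}{(1-\lambda_k\tau)^3}=|g|^2e^{O(\varepsilon)},$$
and the same holds for $z'$. Therefore $I=I'e^{O(\varepsilon)}$, and
$$\max\{I,I'\}\le H+C\varepsilon D^2.\tag{10}$$

*Step 4: a common outcome.* Fix $\eta\in(0,1)$ and let $n\to\infty$ with everything else fixed. Under the law proportional to $e^{t_*y}P_z(y)$, the count has mean $n\nu+O(1)$ and variance $O(n)$, by (5). Chebyshev's inequality and the usual change of measure give an integer $y$ with $|y-n\nu|\le\eta n$ and
$$P_z(y)\ge e^{-n(I+|t_*|\eta)-o(n)}.$$
The corresponding integer for $z'$ may be different. We use (6) to move both to $y_*=\lfloor n(\nu+\eta)\rfloor$. This takes at most $2\eta n$ steps, and each multiplies the probability by at least $\min\{1,X_1^2/(\lambda(\nu+1))\}>0$.

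The overlap is at least $\min\{P_z(y_*),P_{z'}(y_*)\}$. Letting $\eta\to0$ gives $U\le\max\{I,I'\}$. Now apply (9) and (10). $\square$

The function $X_1(e^{i\theta})$ is $\cos(\theta-\psi)$ plus a constant. So the set $\{\theta:|X_1(e^{i\theta})|\le x\}$ has measure at most $C\sqrt x$, for every control. It follows that
$$\langle e_D\rangle\le D+\int_0^1C\sqrt{D/y}\,dy\le C\sqrt D.\tag{11}$$

**Converse.** For each $\theta$, apply (8) and Claim 4 to the adjacent pair whose arc contains $e^{i\theta}$. Averaging over $\theta$ and using (11) gives
$$\beta(Q)\le\big(\mathbb E_QG+C\sqrt d\big)\beta_{\rm het}.$$
This proves the bound for finite $M$.

**Achievability.** Fix $\eta\in(0,1)$ and an admissible $Q$ with $\mathbb E_QG\ge\Gamma-\eta$. By (11), choose $D_0>0$ so that the error term $Ce_{D_0}$ of Claim 4 has mean at most $\eta$ for every control.

Rotating a control to $(ve^{i\chi},\lambda,\psi+\chi)$ preserves the constraints and shifts $F_u$ and $e_{D_0}$ by $\chi$. Let $Q_L$ be the average of $Q$ over $L$ equally spaced rotations. Both functions are bounded and have at most one discontinuity, so their Riemann sums converge uniformly in the shift. Also $e_D\le e_{D_0}$ for $D\le D_0$. For large $L$, Claim 4 therefore gives
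$$\mathbb E_{Q_L}B^*\ge(\Gamma-3\eta)D^2/4\qquad\text{whenever }D\le D_0.$$

To separate distant pairs, let $Q'$ be an admissible uniform distribution on three noncollinear displacements, with $\lambda=1$. For such a control, $B^*=\frac12(\sqrt\Lambda-\sqrt{\Lambda'})^2$, where $\Lambda,\Lambda'$ are the two Poisson rates. The three rates determine $z$. By compactness, $\mathbb E_{Q'}B^*$ has a positive minimum over pairs with $D\ge D_0$.

The policy $(1-\eta)Q_L+\eta Q'$ is admissible and does not depend on $M$. By (8), its exponent is at least $(1-\eta)(\Gamma-3\eta)\beta_{\rm het}$ for all large $M$. Letting $\eta\to0$ completes the proof. $\blacksquare$

## Appendix C: Proof of Theorem 3

By rotation, we may take $\psi=0$. Write $b=b(\lambda)\in[0,1)$, $Z=e^{i\theta}+v$ and $\omega=e^{-i\theta}$. Then
$$\lambda X_1+iX_2/\lambda=(Z+b\bar Z)/\sqrt{1-b^2}.$$
With $\kappa\triangleq v+b\bar v$, formula (2) becomes
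$$F_u=\frac{2({\rm Im}\,p)^2}{|p|^2+r(1-b^2)},\qquad p(\omega)\triangleq\omega(Z+b\bar Z)=1+\kappa\omega+b\omega^2.\tag{12}$$

**Proof of (a).** For $b=0$, the function (12) is a shift of $W$ in Claim 2, with $E=|v|^2$ and $\rho=r$. Hence $G=\gamma_r(|v|^2)$. The case $r=0$ follows by monotone convergence. Since $\gamma_r$ is concave and nondecreasing, Jensen's inequality shows that the largest admissible constant amplitude is optimal.

**Claim 5.** *Let $r=0$. Then*
$$G=b^2+(1-b^2)\big(|v|^2+b\,{\rm Re}\,v^2\big)\qquad\text{if }|v|\le1,$$
$$G\le1+\max_{0\le x\le b}(x-x^3)\qquad\text{if }|v|>1.$$

*Proof.* By (12), $G=1-{\rm Re}\,J$, where $J\triangleq\langle p/\bar p\rangle$. Factor $p=(1+a_1\omega)(1+a_2\omega)$ with $|a_2|\le|a_1|$ and $a_1a_2=b$.

The polynomial $p$ vanishes somewhere on the unit circle only if $Z$ does, which requires $|v|=1$. By continuity from $v=0$, we have $|a_1|<1$ when $|v|<1$. By continuity from large $|v|$, we have $|a_1|>1$, and hence $|a_2|\le b$, when $|v|>1$.

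If $|v|<1$, the series $1/\bar p=1-\bar\kappa\bar\omega+(\bar\kappa^2-b)\bar\omega^2+\cdots$ converges uniformly on the circle. Therefore
$$J=1-|\kappa|^2+b\bar\kappa^2-b^2.$$
Substituting $\kappa=(1+b)\,{\rm Re}\,v+i(1-b)\,{\rm Im}\,v$ gives the stated formula. Dominated convergence extends it to $|v|=1$.

If $|a_1|>1>|a_2|$, the residue at $-\bar a_2$ gives
$$J=\frac1{2\pi i}\oint\frac{\omega\,p(\omega)\,d\omega}{(\omega+\bar a_1)(\omega+\bar a_2)}=-\bar a_2\,(1-|a_2|^2)\,\frac{1-a_1\bar a_2}{\bar a_1-\bar a_2}.\tag{13}$$
The last fraction has modulus at most $1$, because
$$|a_1-a_2|^2-|1-a_1\bar a_2|^2=(|a_1|^2-1)(1-|a_2|^2)\ge0.$$
Thus $|J|\le|a_2|-|a_2|^3$. $\square$

**Proof of (b) and (c).** For $r=0$ and $|v|\le1$, Claim 5 gives $G-1\le b(1-b^2)|v|^2$. The function $x-x^3$ on $[0,1]$ increases up to its maximum $2/(3\sqrt3)$ at $x=1/\sqrt3$. Dark counts only decrease $F_u$. Every admissible control therefore satisfies
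$$G\le1+(b_*-b_*^3)\min\{|v|^2,1\}.$$
Taking expectations proves the upper bounds in (b) and (c).

Now take $v=1$ and $b=b_*$, so that $\lambda^2\le2+\sqrt3<4$. At $r=0$, Claim 5 gives $G=1+b_*-b_*^3$. For $r>0$, we use $\lambda^2X_1^2+\lambda^{-2}X_2^2\ge|1+e^{i\theta}|^2/\lambda^2$. By (2), dark counts then reduce $G$ by at most
$$\Big\langle\frac{2\lambda^2r}{|1+e^{i\theta}|^2+\lambda^2r}\Big\rangle=\frac{2\lambda\sqrt r}{\sqrt{4+\lambda^2r}}\le2\sqrt r.$$
This proves (b).

For (c), give this control the weight $\min\{R_{\rm CE},1\}$. Give the remaining weight to $v=0$, for which $G=b^2\to1$ as $\lambda\to\infty$.

**Proof of (d).** Let $a=e^{-i\pi/6}/\sqrt2$ and $\kappa=a+1/a$. For each $b<1$, there is a $v$ with $v+b\bar v=\kappa$.

As $b\to1$, the dark count term in (12) vanishes. Meanwhile $p$ tends to $(1+\omega/a)(1+a\omega)$, which has no zero on the unit circle. So $G\to1-{\rm Re}\,J$, where (13) with $a_1=1/a$ and $a_2=a$ gives $J=-1/(3-i\sqrt3)$. The limit is $5/4$. $\blacksquare$

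## Appendix D: Proof of Proposition 4

Let $R$ be large and $\chi=\pi/6$. Consider the control with $\psi=0$ and $v=R(\cos\chi+i\lambda^2\sin\chi)$.

Take a pair at distance $D$, with midpoint $\sqrt{1-D^2/4}\,e^{i\varphi}$ and chord direction $\pm ie^{i\varphi}$. Put
$$x=\sqrt{1-D^2/4}\,\cos\varphi,\qquad k=k_1+ik_2=x+Re^{i\chi},\qquad\vartheta=\arg k.$$
In (7), choose $\tau=y/\lambda$ with $y=(k_1\delta_1+k_2\delta_2)/(2|k|^2)$. Then
$$y^2=\frac{D^2\sin^2(\vartheta-\varphi)}{4|k|^2}<1.$$
As $\lambda\to\infty$, we have $\tau g\to y\,(k_1,k_2,0)$, whatever the value of $r$. Hence $B(\tau)\to\frac{D^2}4\Phi_D(\varphi)$, where
$$\Phi_D(\varphi)=2\sin^2(\vartheta-\varphi)-2\cos^2(\vartheta-\varphi)\sin^2\vartheta\,\frac{y^2}{1-y^2}.$$

We now average over $\varphi$. The first term of $\Phi_D$ is $1-{\rm Re}(e^{2i\vartheta}e^{-2i\varphi})$, and
$$e^{2i\vartheta}=\frac k{\bar k}=1+2i\sin\chi\sum_{j\ge0}\Big(-\frac xR\Big)^je^{i(j+1)\chi}.$$
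The first nonzero contribution of the series comes from $j=2$. The first term therefore has mean
$$1+\frac{(1-D^2/4)\sin\chi\sin3\chi}{2R^2}+O(R^{-3}).$$
Since $\vartheta=\chi+O(1/R)$, the subtracted term has mean $D^2\sin^2\chi/(16R^2)+O(R^{-3})$. With $\chi=\pi/6$, we obtain
$$\langle\Phi_D\rangle=1+\frac{16-5D^2}{64R^2}+O(R^{-3}).$$

Adjacent pairs have $D^2=d^2\le3$, so their second-order term is positive. The other pairs have $D>d$. For large $R$, every pair thus satisfies $\frac{D^2}4\langle\Phi_D\rangle>\beta_{\rm het}$.

Let $Q$ be uniform on $L$ equally spaced rotations of the control. Choose $L$ so large that the corresponding Riemann sums of $\Phi_D$ preserve these finitely many strict inequalities. Then choose $\lambda$ so large that $\mathbb E_QB^*>\beta_{\rm het}$ for every pair. The result follows from (8). $\blacksquare$
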